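\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\h}{{\mathsf{H}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\prf}{\noindent{\bf Proof.\ }}
\newcommand{\rmk}{\medskip\noindent{\bf Remark.\ }}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Sharp bounds on the codimension of the\\ numerical Jordan Canonical Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

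\begin{document}
\maketitle

\begin{abstract}
The numerical Jordan Canonical Form of a matrix is taken from the matrix bundle of the highest codimension within a given tolerance. This paper determines how much structure the tolerance produces by itself. For $1\le d\le n^2-1$, every complex $n\times n$ matrix lies within relative Frobenius distance $16\sqrt d/n$ of a bundle of codimension at least $d$. One diagonal matrix attains this order for all $d$. The corresponding order is also determined in the spectral norm. Every matrix $A$ is moreover within Frobenius distance $46\sqrt{n/k}\,\|A\|_2$ of a matrix whose minimal polynomial has degree at most $k$, and within spectral distance $O(\sqrt{\log(2k)/k}\,)\,\|A\|_2$ of such a matrix, independently of $n$. For $k\le n/2$, the first bound is optimal up to a constant and the second up to the logarithmic factor. The lower bounds follow from an inequality of Cwikel--Lieb--Rozenblum type for the Jordan structure of a perturbed normal matrix.
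\end{abstract}

\noindent{\bf keywords} \ Jordan canonical form, matrix bundle, staircase form, minimal polynomial, matrix nearness

\section{Introduction}

This paper determines, up to absolute constants, how degenerate a Jordan structure must exist within a given distance of an arbitrary complex matrix.

The Jordan structure of an inexact matrix is meaningful only relative to a tolerance. The staircase algorithms of Kublanovskaya \cite{kubl}, Ruhe \cite{ruhe}, and K{\aa}gstr\"om and Ruhe \cite{kr} use the tolerance in a sequence of rank decisions. Zeng and Li \cite{zl} gave a definition that does not depend on an algorithm: among the matrix bundles that come within the tolerance, select one of the highest codimension, and take its nearest point. This recovers the structure of an underlying exact matrix when the tolerance exceeds the error in the data but does not reach another bundle of equal or higher codimension. Their theory does not say how much room there is between those two requirements. Nor does it say how large a codimension must be before it carries any information about the data.

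For the numerical rank, the Eckart--Young theorem answers both questions. No comparable formula is known for Jordan structures; see the recent survey \cite{np}. Singular value characterizations are available for the distance to a multiple eigenvalue \cite{malyshev} and, under qualification conditions, to an eigenvalue of given algebraic multiplicity \cite{mengi}. Edelman, Elmroth and K{\aa}gstr\"om \cite{eek} bound the distance to a less generic structure from below by singular values of a tangent space matrix, with a factor that depends on the dimension.

Two elementary constructions give upper bounds for all matrices. Merging close diagonal entries of a Schur form creates multiple eigenvalues, but a nonderogatory $n\times n$ matrix has codimension less than $n$. Truncating a singular value decomposition reaches any codimension $d<n^2$, at a relative Frobenius distance of order $(\sqrt d/n)^{1/2}$. We show that the true worst case is the square of this quantity.

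More precisely, let $\Sigma_d$ be the union of the bundles of codimension at least $d$ in $\C^{n\times n}$. Let $\cM_k$ be the set of matrices whose minimal polynomial has degree at most $k$. Write $\asymp$ for equality up to absolute constant factors. For $1\le d\le n^2-1$ we prove
\begin{equation}\label{law1}
\sup_{A\ne O}\frac{\dist_F(A,\Sigma_d)}{\|A\|_F}\asymp\frac{\sqrt d}{n},
\qquad
\sup_{A\ne O}\frac{\dist_2(A,\Sigma_d)}{\|A\|_2}\asymp\frac{\sqrt{\max\{d,n\}}}{n}.
\end{equation}
For $1\le k\le n/2$ we prove
\begin{equation}\label{law2}
\sup_{A\ne O}\frac{\dist_F(A,\cM_k)}{\|A\|_2}\asymp\sqrt{\frac nk},
\qquad
\frac{c}{\sqrt k}\le\sup_{A\ne O}\frac{\dist_2(A,\cM_k)}{\|A\|_2}\le C\sqrt{\frac{\log 2k}{k}} .
\end{equation}
Thus, once the relative tolerance $\eps\le1$ exceeds a fixed multiple of $1/n$, the numerical Jordan Canonical Form of \emph{every} nonzero matrix has codimension at least of order $\eps^2n^2$. This order cannot be increased. The logarithm in (\ref{law2}) is the one gap that we have not closed.

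The last upper bound is related to approximate diagonalization \cite{davies,bkms,colbrook}. The bounds in those papers grow with $n$, and rounding the eigenvalues of the regularized matrix does not give a degree independent of $n$. Dimension-free approximation was asked for by Davidson, Herrero and Salinas \cite{dhs}, and the version with minimal polynomials is the subject of \cite{marcoux}. Our concern is the rate, whose exponent $1/2$ is identified by (\ref{law2}).

The results are arranged as follows. In \S\ref{s:dens} we bound from below the number of small singular values of $A-zI$, integrated over the complex plane. This yields an eigenvalue with $m$ independent eigenvectors within relative distance $8m/n$ of any matrix (Theorem~\ref{t:one}). In \S\ref{s:stair} we repeat this step to construct staircase forms with prescribed block sizes (Theorems~\ref{t:frob} and~\ref{t:spec}). In \S\ref{s:minp} a variational argument gives the spectral norm bound for the minimal polynomial (Theorem~\ref{t:minp}).

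The lower bounds are proved in \S\ref{s:low}. If $A$ is normal and its $n$ eigenvalues are at least $\gamma$ apart, then every matrix $B$ lies in a bundle of codimension at most $C\|A-B\|_F^2/\gamma^2$ (Theorem~\ref{t:gap}). In \S\ref{s:all} we assemble (\ref{law1}) and (\ref{law2}) and give examples.

\section{Preliminaries}

\subsection{Notation and terminology}

All matrices and perturbations are complex. We write $X^\h$ for the conjugate transpose, $\Lambda(X)$ for the set of distinct eigenvalues, and $X-z$ for $X-zI$. The distances $\dist_F$ and $\dist_2$ refer to the Frobenius and spectral norms. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Singular values are listed in \emph{increasing} order, $s_1(X)\le\dots\le s_n(X)$, and
\[
N_B(z,\eta)=\#\{\,j : s_j(B-z)\le\eta\,\}.
\]
Each function $z\mapsto s_j(B-z)$ is $1$-Lipschitz. If $\rank(X-Y)\le q$, then $s_{j+q}(X)\ge s_j(Y)$.

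Integrals with no measure shown are area integrals over $\C$. The open disc with center $\zeta$ and radius $R$ is $D(\zeta,R)$, and $\Delta=4\partial\bar\partial$. The Riesz measure of a subharmonic function $w$ is the positive measure $\Delta w/2\pi$; see \cite{ransford}. The logarithm of the norm of a nonzero polynomial matrix is subharmonic. We write $x_+=\max\{x,0\}$, and $g[x,y]$ for the divided difference of $g$, with $g[x,x]=g'(x)$.

\subsection{Weyr characteristics and codimension}

For $\la\in\Lambda(B)$, let $m_j(\la)$ be the number of Jordan blocks at $\la$ of order at least $j$. These numbers form the {\bf Weyr characteristic}. Matrices with the same Weyr characteristics, regardless of the values of the distinct eigenvalues, form a {\bf bundle}. The matrices commuting with $B$ form a space of dimension $\omega(B)=\sum_{\la,j}m_j(\la)^2$, and the bundle of $B$ has codimension \cite{arnold,de}
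\begin{equation}\label{codim}
\codim(B)=\omega(B)-|\Lambda(B)| .
\end{equation}
The degree of the minimal polynomial is the number of nonzero $m_j(\la)$.

Put $\nu_t(\la)=\sum_j(m_j(\la)-t)_+$. This is the total order of the Jordan blocks at $\la$ other than the $t$ largest. By the Smith form, every minor of order $n-t$ of $B-z$ is divisible by $\prod_\la(z-\la)^{\nu_t(\la)}$. Since $\sum_{t\ge1}(m-t)_+=m(m-1)/2$,
\begin{equation}\label{nu}
\omega(B)-n=2\sum_{t=1}^{n-1}\sum_\la\nu_t(\la).
\end{equation}

\subsection{The staircase form}

We use the deflation of \cite{kubl,ruhe}, with a new shift allowed at each step.

\begin{lemma}\label{l:stair}
Let $A\in\C^{n\times n}$ and $z_1,\dots,z_k\in\C$. Let $\cV_1,\dots,\cV_k$ be mutually orthogonal subspaces of dimensions $m_j\ge1$, with orthogonal projectors $Q_j$. Put
\[
P_j=I-Q_1-\dots-Q_{j-1},\qquad E_j=P_j(A-z_j)Q_j,\qquad B=A-\sum_jE_j .
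\]
Then $B$ is unitarily similar to a block upper triangular matrix whose first $k$ diagonal blocks are $z_jI_{m_j}$, and
\[
\|A-B\|_F^2=\sum_j\|E_j\|_F^2,\qquad
\|A-B\|_2^2=\Big\|\sum_jE_jE_j^\h\Big\|_2,\qquad
\codim(B)\ge\sum_j(m_j^2-1).
\]
If $\sum_jm_j=n$, then $B\in\cM_k$.
\end{lemma}

\prf We have $(B-z_j)Q_j=(I-P_j)(A-z_j)Q_j$, which gives the triangular form. If $\sum m_j=n$, it follows that $\prod_j(B-z_j)=O$. The norm identities follow from $E_iE_j^\h=O$ for $i\ne j$.

For the codimension, triangularize the trailing block and count its diagonal entries as further blocks of order one. Then $B$ is a limit of block triangular matrices with distinct scalars in the diagonal blocks. Each of these has $\omega$ equal to the sum of the squared block orders. The nullity of $X\mapsto BX-XB$ cannot decrease in a limit, and $|\Lambda(B)|$ is at most the number of blocks. Now apply (\ref{codim}). \qed

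At step $j$ we only need the compression of $A$ to the range of $P_j$, which we call the {\bf trailing block}. Neither of its norms exceeds the corresponding norm of $A$.

\subsection{The codimension of the numerical Jordan Canonical Form}

\begin{defn}
For $A\ne O$ and $\eps>0$, let
\[
d_\eps(A)=\max\big\{\codim(B) : \|A-B\|_F<\eps\|A\|_F\big\}.
\]
\end{defn}

This is the codimension of the numerical Jordan Canonical Form of $A$ within $\eps\|A\|_F$, in the sense of \cite[Definition 1]{zl}. It is well defined even when several bundles attain the maximum.

\section{Density of small singular values}\label{s:dens}

\subsection{A regularized determinant}

Regularizing $\log|\det(B-z)|$ through singular values is standard in the theory of the Brown measure \cite{brown,hs}, where one uses $\log(x+\eta^2)$. We need a version that agrees with the logarithm above the threshold. Let
\[
f(x)=\begin{cases}-(1-x)-\frac12(1-x)^2,&0\le x\le1,\\ \log x,&x\ge1,\end{cases}
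\qquad g(x)=xf'(x)=1-(1-x)_+^2 .
\]
Then $f$ is $C^2$, $-\frac32\le f(x)\le\log(1+x)$, and $0\le g'\le2$. For $B\in\C^{n\times n}$ and $\eta>0$ put
\[
F_{B,\eta}(z)=\sum_{j=1}^nf\big(s_j(B-z)^2/\eta^2\big).
\]

\begin{lemma}\label{l:lap}
In the sense of distributions $\Delta F_{B,\eta}=4\pi\varrho$, where $\varrho$ is continuous and
\[
0\le\varrho(z)\le\frac{4N_B(z,\eta)}{\pi\eta^2},\qquad\int\varrho=n .
\]
Moreover $F_{B,\eta}(z)=2\int\log|z-w|\,\varrho(w)-2n\log\eta$.
\end{lemma}

\prf By scaling we may take $\eta=1$. Let $X=B-z$ have left and right singular vectors $\bu_i$ and $\bv_i$, and put $x_i=s_i(X)^2$. Since $\partial X=\bar\partial X^\h=-I$ and $\bar\partial X=\partial X^\h=O$,
\[
\partial\bar\partial\tr(X^\h X)^p=p\sum_{a+b=p-1}\tr\big[(XX^\h)^a(X^\h X)^b\big].
\]
Hence the formula
\begin{equation}\label{lapf}
\partial\bar\partial\tr f(X^\h X)=\sum_{i,j}g[x_i,x_j]\,|\bu_i^\h\bv_j|^2,\qquad g(x)=xf'(x),
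\end{equation}
holds whenever $f$ is a polynomial. Approximate our $f$ by polynomials in the $C^2$ norm on compact intervals. The traces and the right sides converge locally uniformly in $z$. So (\ref{lapf}) holds for $f$, with a continuous right side.

The divided differences lie in $[0,2]$ and vanish when $x_i,x_j>1$. The matrix $(|\bu_i^\h\bv_j|^2)$ is doubly stochastic. Therefore the right side of (\ref{lapf}) lies between $0$ and $4N_B(z,1)$.

For large $|z|$ we have $F_{B,1}(z)=2\log|\det(B-z)|$, which gives $\int\varrho=n$. The two sides of the last identity in the lemma differ by a harmonic function that tends to zero at infinity. \qed

\subsection{An eigenvalue with many eigenvectors}

\begin{theorem}\label{t:one}
Let $A\in\C^{n\times n}$, $1\le m\le n$ and $\alpha=\|A\|_F/\sqrt n$. There is a $z$ with $|z|\le3\alpha$ such that
\begin{equation}\label{one}
\Big(\sum_{j=1}^ms_j(A-z)^2\Big)^{1/2}\le\frac{8m}{n}\,\|A\|_F .
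\end{equation}
Consequently $A$ is within Frobenius distance $8m\|A\|_F/n$ of a matrix that has an eigenvalue of geometric multiplicity at least $m$. If $m\le n/64$, then $z$ can be chosen with $s_m(A-z)\le8\alpha\sqrt{m/n}$.
\end{theorem}

\prf If $A=O$ or $m>n/64$, take $z=0$. The left side of (\ref{one}) is then at most $\sqrt{m/n}\,\|A\|_F$, which suffices.

Otherwise put $\eta=8\alpha\sqrt{m/n}\le\alpha$ and $R^2=\alpha^2+\eta^2\le2\alpha^2$. By Lemma~\ref{l:lap}, the mean of $F_{A,\eta}$ on the circle $|z|=R$ equals
\[
n\log\frac{R^2}{\eta^2}+2\int\log^+\frac{|w|}{R}\,\varrho(w).
\]
The mean of $\|A-z\|_F^2$ on this circle is $n(\alpha^2+R^2)$. By $f(x)\le\log(1+x)$ and concavity of the logarithm, the mean of $F_{A,\eta}$ is at most $n\log(2R^2/\eta^2)$. Hence $2\int\log^+(|w|/R)\,\varrho\le n\log2$, and $\varrho$ has mass at least $n/2$ in $D(0,2R)$.

Suppose $N_A(z,\eta)\le m-1$ throughout this disc. Then Lemma~\ref{l:lap} gives
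\[
\frac n2\le\frac{16(m-1)R^2}{\eta^2}\le\frac{32(m-1)\alpha^2}{\eta^2}=\frac{m-1}{m}\cdot\frac n2,
\]
a contradiction. So $s_m(A-z)\le\eta$ for some $|z|<2R\le3\alpha$, and (\ref{one}) follows. Replacing the $m$ smallest singular values of $A-z$ by zero gives the required matrix. \qed

\subsection{Restricting the direction of the residual}

In the spectral norm, the residuals of successive deflations must not accumulate in one direction. The next lemma allows us to confine them to a given subspace.

\begin{lemma}\label{l:constr}
Let $M\in\C^{r\times r}$ with $\|M\|_2\le1$, let $\cS\subset\C^r$ be a subspace of dimension $s\ge1$, and let $0<\eta\le1$. There are $z\in\C$ and a subspace $\cV$ with $\dim\cV\ge\eta^2s^2/(128r)$ such that
\[
(M-z)\cV\subset\cS\qquad\text{and}\qquad\|(M-z)\bv\|_2\le\eta\|\bv\|_2\quad\text{for all }\bv\in\cV .
\]
\end{lemma}

\prf We may assume that $\cS$ is spanned by the first $s$ coordinate vectors. For $z\notin\Lambda(M)$, let $G(z)$ be the leading $s\times s$ block of $\eta(M-z)^{-1}$. Write its singular value decomposition as $G=\sum\sigma_i\bu_i\bv_i^\h$. Put $x_i=\sigma_i^2$, and let $N(z)$ be the number of $\sigma_i>1$. We will show that
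\begin{equation}\label{intN}
\int N\ge\frac{\pi\eta^2s^2}{32r}.
\end{equation}

Differentiation gives
\[
e:=\partial\bar\partial\log\det(I+G^\h G)
=\tr\big[(I+GG^\h)^{-1}G'(I+G^\h G)^{-1}(G')^\h\big]
=\sum_{i,j}\frac{|\bu_j^\h G'\bv_i|^2}{(1+x_i)(1+x_j)} .
\]
By Jacobi's identity, each minor of $G$ becomes a polynomial when multiplied by $\det(M-z)$. By the Cauchy--Binet formula, $|\det(M-z)|^2\det(I+G^\h G)$ is therefore a sum of squared moduli of polynomials. Its logarithm is subharmonic and equals $2r\log|z|+O(1)$ at infinity. Off $\Lambda(M)$ the Laplacian of this logarithm is $4e$. Hence $\int e\le\pi r$.

Let $\phi(x)=g(2/(1+x))$. This function is $C^1$, equals $1$ on $[0,1]$, and satisfies
\[
0\le\phi(x)\le\frac4{1+x},\qquad|\phi[x,y]|\le\frac4{(1+x)(1+y)} .
\]
The function $H(z)=\tr\big(G\,\phi(G^\h G)\big)$ is bounded. For large $|z|$ it equals $\tr G=-\eta s/z+O(z^{-2})$. The Daleckii--Krein formula \cite[Theorem V.3.3]{bhatia} says that the derivative of a $C^1$ function of a Hermitian matrix acts, in an eigenbasis, as entrywise multiplication by the divided differences. Since $\bar\partial(G^\h G)=(G')^\h G$, it gives
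\[
\bar\partial H=\sum_{i,j}\phi[x_i,x_j]\,\sigma_i\sigma_j\,\overline{\bu_j^\h G'\bv_i}\;\bv_j^\h\bu_i .
\]
Only pairs with $x_i>1$ or $x_j>1$ contribute, and over these pairs $\sum|\bv_j^\h\bu_i|^2\le2N$. By the Cauchy--Schwarz inequality, $|\bar\partial H|\le4\sqrt{2Ne}$.

Apply Green's formula on a large disc with small discs about the eigenvalues removed. The small circles contribute nothing in the limit, because $H$ is bounded. We obtain
\[
\pi\eta s=\Big|\int\bar\partial H\Big|\le4\sqrt2\,\Big(\int N\Big)^{1/2}(\pi r)^{1/2},
\]
which is (\ref{intN}).

Since $N(z)=0$ for $|z|\ge2$, some $z\notin\Lambda(M)$ has $N(z)\ge\eta^2s^2/(128r)$. For this $z$, the inequality $\eta\|(M-z)^{-1}\mathbf y\|_2\ge\|\mathbf y\|_2$ holds on a subspace of $\cS$ of dimension $N(z)$. Let $\cV$ be the image of that subspace under $(M-z)^{-1}$. \qed

\section{Constructing a staircase form with a prescribed structure}\label{s:stair}

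\subsection{The Frobenius norm}

\begin{theorem}\label{t:frob}
Let $A\in\C^{n\times n}$.
\begin{itemize}
\item[{\rm(a)}] Let $\Pi$ be a bundle whose multiple eigenvalues have algebraic multiplicities $a_1,\dots,a_k\ge2$ with $\sum a_j\le n/2$, and whose Jordan blocks have order at most $\ell$. Then
\[
\dist_F(A,\Pi)\le\frac{16}{n}\Big(\sum_ja_j^2\Big)^{1/2}\|A\|_F\le\frac{23\sqrt{\ell\,\codim\Pi}}{n}\,\|A\|_F .
\]
\item[{\rm(b)}] For every $k\ge1$, \ $\dist_F(A,\cM_k)\le46\sqrt{n/k}\;\|A\|_2$.
\end{itemize}
\end{theorem}

\prf (a) Use Lemma~\ref{l:stair} with $m_j=a_j$. Choose $z_j$ by applying Theorem~\ref{t:one} to the trailing block. Let $\cV_j$ be spanned by the right singular vectors for the $a_j$ smallest singular values of the shifted block. The trailing block has order at least $n/2$, so $\|E_j\|_F\le16a_j\|A\|_F/n$.

The resulting matrix $B$ lies in the closure of $\Pi$. Indeed, an arbitrarily small change of the diagonal blocks makes the $z_j$ and the eigenvalues of the last block all distinct. We then add to each block $z_jI$ a small nilpotent matrix with the Jordan structure required by $\Pi$. This proves the first inequality.

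For the second, note that a multiple eigenvalue $\la$ of multiplicity $a$ has at most $\ell$ nonzero Weyr numbers. Hence $a^2\le\ell\sum_im_i(\la)^2\le2\ell\big(\sum_im_i(\la)^2-1\big)$.

(b) Let $\|A\|_2=1$. Put $y_l=nl^2/k^2$. For $l=k,k-1,\dots,1$, deflate the trailing block from order $r=\lfloor y_l\rfloor$ to order $\lfloor y_{l-1}\rfloor$. Let $m$ be the difference of these orders. If $m=0$ the step is omitted, and if $m=1$ we use an exact eigenvector. If $m\ge2$, then
\[
m\le2(y_l-y_{l-1})\le4nl/k^2\qquad\text{and}\qquad r\ge y_l/2 .
\]
The trailing block has Frobenius norm at most $\sqrt r$. By Theorem~\ref{t:one}, the squared error of the step is at most $64m^2/r\le2048\,n/k^2$. Sum over the steps and apply Lemma~\ref{l:stair}. \qed

The shifts can be found by a finite search, as in the following pseudo-code.

\begin{itemize}
\item[]{\bf Algorithm} {\sc NearbyStaircase}
\item[] Input: $A\in\C^{n\times n}$ and positive block sizes $m_1,\dots,m_k$ with sum at most $n$
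\begin{itemize}
\item Set $U=I_n$.
\item For $j=1,\dots,k$ do
\begin{itemize}
\item Set $M=U^\h AU$, of order $r$. Set $\alpha=\|M\|_F/\sqrt r$ and $\eta=8\alpha\sqrt{m_j/r}$.
\item If $m_j=1$, let $z_j$ be an eigenvalue of $M$. Otherwise, if $\alpha=0$ or $m_j>r/64$, let $z_j=0$. In the remaining case, let $z_j$ minimize $s_{m_j}(M-z)$ over $z\in\eta(\mathbb Z+i\mathbb Z)$ with $|z|\le4\alpha$.
\item Split the right singular vectors of $M-z_j$ as $[V,V']$, where $V$ belongs to the $m_j$ smallest singular values.
\item Let $\cV_j$ be the range of $UV$, and replace $U$ by $UV'$.
\end{itemize}
\end{itemize}
\item[] Output: the matrix $B$ of Lemma~\ref{l:stair}
\end{itemize}

Singular values are $1$-Lipschitz in $z$. So in exact arithmetic the search at most doubles the error bounds of Theorem~\ref{t:frob}. Step $j$ uses $O(r/m_j)$ singular value decompositions.

\subsection{The spectral norm}

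The next construction avoids the directions in which the accumulated error is already large. This follows the spirit of the barrier method of \cite{bss}.

\begin{theorem}\label{t:spec}
Let $A\in\C^{n\times n}$ and $2\le m\le n/1024$. There is a matrix $B$ with
\[
\|A-B\|_2\le56\sqrt{m/n}\;\|A\|_2\qquad\text{and}\qquad\codim(B)\ge\tfrac38\,nm .
\]
\end{theorem}

\prf Let $\|A\|_2=1$, $\eta=32\sqrt{m/n}\le1$ and $k=\lfloor n/(2m)\rfloor+1$. We choose $k$ subspaces of dimension $m$ in Lemma~\ref{l:stair}. Put $Z_j=\sum_{i<j}E_iE_i^\h$. We maintain the bounds $\|E_i\|_2\le\eta$ for $i<j$ and $\|Z_j\|_2\le3\eta^2$.

At step $j\le k$, the trailing block has order $r\ge n/2$, and $\tr Z_j\le(j-1)m\eta^2\le n\eta^2/2$. Let $\cL$ be spanned by the eigenvectors of $Z_j$ with eigenvalues at most $2\eta^2$. Its codimension is at most $n/4\le r/2$. So the intersection $\cS$ of $\cL$ with the range of $P_j$ has dimension at least $r/2$.

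Lemma~\ref{l:constr}, applied to the trailing block and $\cS$, gives a shift $z_j$ and a subspace of dimension at least $\eta^2r/512\ge m$. Choose $\cV_j$ inside it. Then $\|E_j\|_2\le\eta$, and the range of $E_j$ lies in $\cL$. Therefore $\cL$ reduces $Z_{j+1}=Z_j+E_jE_j^\h$. On $\cL$ this matrix has norm at most $3\eta^2$, and on $\cL^\perp$ it equals $Z_j$. This completes the induction.

Finally, $\|A-B\|_2\le\sqrt3\,\eta$ and $\codim(B)\ge k(m^2-1)\ge\frac38nm$. \qed

\section{The minimal polynomial in the spectral norm}\label{s:minp}

Theorem~\ref{t:spec} deflates about half of the space. A bound on the minimal polynomial requires all of it, and we use a different method.

\begin{theorem}\label{t:minp}
Let $p\ge2$ be an integer. Divide the square $[-2,2]^2\subset\C$ into $16p^2$ squares $Q$ of side $1/p$ with centers $c_Q$, and put $L=12+\lceil2\log_2p\rceil$. For every $n$ and every $A\in\C^{n\times n}$ with $\|A\|_2\le1$, there is a matrix $B$ such that
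\[
\|A-B\|_2\le\frac8p\qquad\text{and}\qquad\prod_Q(B-c_Q)^L=O .
\]
\end{theorem}

\subsection{Separating the spectrum}

We maximize a logarithmic potential with a Frobenius penalty, and test the maximizer on circles of rank-one perturbations. A related device appears in Colbrook's regularization algorithm \cite{colbrook}. There the potential is the logarithm of the discriminant, and the resulting bounds depend on $n$.

\begin{lemma}\label{l:sep}
Let $p$ and $A$ be as in Theorem~\ref{t:minp}, and let $\Gamma$ be the union of the boundaries of the squares. There is a matrix $T$ with no eigenvalue on $\Gamma$ such that
\[
\|T-A\|_2\le\sqrt2/p\qquad\text{and}\qquad\|(T-z)^{-1}\|_2\le3200\,p^3\quad\text{for all }z\in\Gamma .
\]
\end{lemma}

\prf The length of $\Gamma$ is $8(4p+1)\le36p$. Let $\mu$ be arc length on $\Gamma$, normalized to mass one, and put
\[
\Phi(T)=\int_\Gamma\log|\det(T-z)|\,d\mu(z).
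\]
The logarithmic potential of arc length on a segment is continuous, so $\Phi$ is continuous. Also $\Phi(T)\le n\log(\|T\|_2+3)$. Hence $\Phi(T)-p^2\|T-A\|_F^2$ attains its maximum. Let $T=A+E$ be a maximizer.

For unit vectors $\bu,\bv$ put $r(z)=\bu^\h(T-z)^{-1}\bv$. Comparing $T$ with $T+\tau e^{i\theta}\bv\bu^\h$, where $\tau>0$, gives
\begin{equation}\label{var}
\int_\Gamma\log\big|1+\tau e^{i\theta}r(z)\big|\,d\mu(z)\le p^2\Big(\tau^2+2\tau\,{\rm Re}\big(e^{i\theta}\,\overline{\bv^\h E\bu}\big)\Big).
\end{equation}
For $a\in\C$, the mean over $\theta$ of $\log|1+ae^{i\theta}|$ is $\log^+|a|$. The mean of $\cos\theta\,\log|1+ae^{i\theta}|$ is $\frac12{\rm Re}\,a$ if $|a|\le1$, and $\frac12{\rm Re}(1/a)$ otherwise. It is thus at least $-\frac12$. We may interchange the integrations over $\theta$ and $z$, since $\log(1+\tau|r|)$ is $\mu$-integrable.

First choose $\bu,\bv$ with $\bv^\h E\bu=-\|E\|_2$. Multiply (\ref{var}) by $1+\cos\theta\ge0$ and average over $\theta$. The result is
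\[
-\tfrac12\le p^2\big(\tau^2-\tau\|E\|_2\big).
\]
Taking $\tau=1/(\sqrt2\,p)$ gives $\|E\|_2\le\sqrt2/p$.

Averaging (\ref{var}) without a weight gives, for all $\bu$, $\bv$ and $\tau$,
\begin{equation}\label{weak}
\int_\Gamma\log^+|\tau r(z)|\,d\mu(z)\le p^2\tau^2 .
\end{equation}
Let $z_0\in\Gamma\setminus\Lambda(T)$, and suppose $s=\|(T-z_0)^{-1}\|_2\ge1$. Choose $\bu,\bv$ with $|r(z_0)|=s$. By the Neumann series, $|r(z)|\ge s/2$ for $|z-z_0|\le1/(3s)$. This disc has $\mu$-measure at least $1/(108ps)$. With $\tau=2e/s$, inequality (\ref{weak}) gives $1/(108ps)\le4e^2p^2/s^2$. Hence $s\le432e^2p^3<3200p^3$.

The bound holds on a dense subset of $\Gamma$, so $\Gamma$ contains no eigenvalue. \qed

\subsection{Reducing each cluster to a single eigenvalue}

Estimates of the following kind go back to Apostol and Salinas \cite{as}. The proof uses Rota's similarity \cite{rota}.

\begin{lemma}\label{l:nil}
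Let $\beta>0$ and suppose $\|X^j\|_2\le K\beta^j$ for all $j\ge0$. Then there is a matrix $Y$ with $\|X-Y\|_2\le8\beta$ and $Y^L=O$, where $L=\lceil\log_2K\rceil+1$.
\end{lemma}

\prf Let $S$ be the positive square root of $\sum_{j\ge0}(2\beta)^{-2j}(X^j)^\h X^j$. The eigenvalues of $S$ lie in $[1,2K)$. Also $X^\h S^2X\le4\beta^2S^2$, so $\|SXS^{-1}\|_2\le2\beta$.

For $0\le a<L$, let $R_a$ be the spectral projector of $S$ for $[2^a,2^{a+1})$. Then $\|R_aXR_b\|_2\le4\beta\,2^{b-a}$. For fixed $l\ge0$, the terms with $a-b=l$ have mutually orthogonal ranges and mutually orthogonal domains. Their sum therefore has norm at most $4\beta\,2^{-l}$. The strictly block triangular matrix $Y=\sum_{a<b}R_aXR_b$ has the required properties. \qed

\noindent{\bf Proof of Theorem~\ref{t:minp}.} Take $T$ from Lemma~\ref{l:sep}. Since $\|T\|_2<2$, each eigenvalue lies in the interior of one of the squares. Order a Schur form of $T$ so that the eigenvalues in each square $Q$ form one diagonal block $T_Q$.

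The resolvent of $T_Q$ is a diagonal block of the resolvent of $T$. Cauchy's formula on $\partial Q$ gives
\[
\|(T_Q-c_Q)^j\|_2\le\frac{4}{2\pi p}\cdot3200p^3\,\beta^j\le2^{11}p^2\beta^j,\qquad\beta=\frac1{\sqrt2\,p}.
\]
By Lemma~\ref{l:nil}, we can replace each $T_Q$ by a matrix annihilated by $(z-c_Q)^L$. The total change is block diagonal, so its norm is at most $8\beta$. The resulting block triangular matrix $B$ is annihilated by the product of these polynomials, and $\|A-B\|_2\le5\sqrt2/p<8/p$. \qed

\rmk The proof gives existence and not an efficient algorithm. The polynomial in Theorem~\ref{t:minp} depends on neither $A$ nor $n$, so the theorem can be applied to all the blocks of a block diagonal operator at once. It follows that every quasidiagonal operator is a norm limit of algebraic block diagonal operators, the question considered in \cite{marcoux}. \qed

\section{The Jordan structure of a perturbed normal matrix}\label{s:low}

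\begin{theorem}\label{t:gap}
There is an absolute constant $C$ with the following property. Let $A\in\C^{n\times n}$ be normal, with $n$ eigenvalues at mutual distances at least $\gamma>0$. Then for every $B\in\C^{n\times n}$,
\[
\codim(B)\le C\,\frac{\|A-B\|_F^2}{\gamma^2}.
\]
\end{theorem}

For normal $B$ this follows from the Hoffman--Wielandt inequality \cite{hw}. For general $B$, the squared form of that inequality holds only with a factor $n$, which cannot be improved \cite{sun}. We therefore do not match eigenvalues. Instead we compare both sides with the integral of the square of
\[
\delta_B(z)=\max_{0\le t<n}\big(\sqrt t-s_{t+1}(B-z)\big)_+ .
\]
This function is $1$-Lipschitz and has compact support.

\subsection{The Weyr characteristics via singular values}

\begin{lemma}\label{l:weyr}
For every $B\in\C^{n\times n}$, \ $\omega(B)-n\le C\int\delta_B^2$.
\end{lemma}

\prf Write $\delta=\delta_B$ and $s_j(z)=s_j(B-z)$. Fix $1\le t<n$, put $\eta=\sqrt t/2$, and define
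\[
v(z)=\sum_{j>t}\log s_j(z),\qquad w(z)=\sum_{j>t}\log\max\{s_j(z),\eta\},\qquad\Omega=\{z : s_{t+1}(z)\le\eta\}.
\]
Let $\wedge^lX$ be the matrix of minors of order $l$ of $X$. Then
\[
v=\log\|\wedge^{n-t}(B-z)\|_2,\qquad w=\max_{0\le l\le n-t}\Big(\log\|\wedge^l(B-z)\|_2+(n-t-l)\log\eta\Big),
\]
so both functions are subharmonic.

By the divisibility of the minors, the Riesz measure of $v$ has mass at least $\nu_t(\la)$ at $\la$. If $\nu_t(\la)>0$, then $s_{t+1}(\la)=0$, so $\la\in\Omega$. The function $v-w$ vanishes outside the compact set $\Omega$. Its Laplacian is therefore supported in $\Omega$ and has total mass zero. Writing $\mu_w$ for the Riesz measure of $w$, we obtain
\begin{equation}\label{atoms}
\sum_\la\nu_t(\la)\le\mu_w(\Omega).
\end{equation}

We next estimate $\mu_w$ locally. Let $\zeta\in\Omega$ and $R=\delta(\zeta)$. Then $R\ge\sqrt t-\eta=\eta\ge\frac12$. For $z\in D(\zeta,4R)$ we have $\delta(z)\le5R$ and $s_{t+1}(z)\le5R$. If $s_{j+1}(z)\le R$, then $\sqrt j\le6R$. Hence on this disc
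\[
N_B(z,R)\le36R^2+1\le40R^2,\qquad\Delta F_{B,R}\le640,
\]
the second inequality by Lemma~\ref{l:lap}. On the same disc consider
\[
\tfrac12F_{B,R}-w+(n-t)\log R
=\sum_{j\le t}\tfrac12f\Big(\frac{s_j^2}{R^2}\Big)
+\sum_{j>t}\Big[\tfrac12f\Big(\frac{s_j^2}{R^2}\Big)-\log\frac{\max\{s_j,\eta\}}{R}\Big].
\]
The first sum has $t\le4R^2$ terms, each in $[-\frac34,\log5]$. A term of the second sum vanishes unless $s_j<R$, and in that case its modulus is at most $\frac34+\log(R/\eta)$. So the whole expression has modulus at most $CR^2(1+\log(R/\eta))$.

Take a smooth function $0\le\chi\le1$ that equals $1$ on $D(\zeta,2R)$, is supported in $D(\zeta,4R)$, and has $\int|\Delta\chi|\le C$. Since $\int\Delta\chi=0$,
\begin{align}
2\pi\,\mu_w\big(D(\zeta,2R)\big)\le\int w\,\Delta\chi
&\le\tfrac12\int\chi\,\Delta F_{B,R}+CR^2\Big(1+\log\frac R\eta\Big)\nonumber\\
&\le CR^2\Big(1+\log\frac R\eta\Big).\label{local}
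\end{align}

Finitely many discs $D(\zeta,\delta(\zeta)/2)$ with $\zeta\in\Omega$ cover $\Omega$. By Vitali's covering lemma, there is a disjoint subfamily whose threefold enlargements still cover $\Omega$. On a selected disc $D(\zeta,R/2)$ we have $\delta(z)\ge R/2$, and so $1\le R/\eta\le4\delta(z)/\sqrt t$. Summing (\ref{local}) over the subfamily and using (\ref{atoms}) gives
\[
\sum_\la\nu_t(\la)\le C\int_{\{16\delta^2\ge t\}}\Big(1+\tfrac12\log\frac{16\delta^2}{t}\Big).
\]
Finally, $\sum_{1\le t\le x}\big(1+\frac12\log(x/t)\big)\le\frac32x$ for all $x>0$. Sum over $t$ and apply (\ref{nu}). \qed

\subsection{The local rank of a perturbation}

Let $A=\diag(a_1,\dots,a_n)$ and $B=A+E$. For $z\notin\Lambda(A)$ put
\[
W(z)=\diag\big(|a_i-z|^{-1/2}\big),\qquad q(z)=\#\big\{\,j : s_j\big(W(z)EW(z)\big)>\tfrac12\,\big\}.
\]
The proof of part (a) below adapts Cwikel's decomposition of an operator into a bounded part and a Hilbert--Schmidt part \cite{cwikel}.

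\begin{lemma}\label{l:cwikel}
{\rm(a)} $\int q\le64\pi\|E\|_F^2$.

\noindent{\rm(b)} $s_{j+q(z)}(B-z)\ge\frac12s_j(A-z)$ whenever $j\ge1$ and $j+q(z)\le n$.
\end{lemma}

\prf (a) Let $2E=UYV^\h$ be a singular value decomposition, with $Y=\diag(y_j)$. Then
\[
2WEW=(WUY^{1/2})(WVY^{1/2})^\h .
\]
So $q(z)$ is at most the total number of singular values greater than $1$ of the two factors.

Put $x_i=|a_i-z|$ and $X=\diag(x_i)$. The entries of the first factor are
\[
u_{ij}\sqrt{\frac{y_j}{x_i}}=u_{ij}\frac{\sqrt{x_iy_j}}{x_i+y_j}+u_{ij}\frac{y_j^{3/2}}{x_i^{1/2}(x_i+y_j)} .
\]
The first terms form the matrix $\int_0^\infty X^{1/2}e^{-\tau X}Ue^{-\tau Y}Y^{1/2}\,d\tau$. Its spectral norm is at most $\frac12$, by the Cauchy--Schwarz inequality and $\int_0^\infty xe^{-2\tau x}d\tau\le\frac12$.

Let $Z(z)$ be the matrix of the second terms. The first factor then has at most $4\|Z(z)\|_F^2$ singular values greater than $1$. Using polar coordinates about each $a_i$,
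\[
\int\|Z\|_F^2=\sum_{i,j}|u_{ij}|^2\,2\pi\int_0^\infty\frac{y_j^3\,dx}{(x+y_j)^2}=2\pi\sum_jy_j^2=8\pi\|E\|_F^2 .
\]
The second factor satisfies the same estimate, and (a) follows.

(b) Write $WEW=K+K'$ with $\|K\|_2\le\frac12$ and $\rank K'=q(z)$. Put $M=A-z+W^{-1}KW^{-1}$, and consider the Hermitian matrices
\[
H=\begin{bmatrix}O&M\\M^\h&O\end{bmatrix},\qquad H_0=\begin{bmatrix}O&A-z\\(A-z)^\h&O\end{bmatrix}.
\]
Since $|H_0|=\diag(W^{-2},W^{-2})$, we have $H\ge H_0-\frac12|H_0|$. The $n$ largest eigenvalues of $H$ are the singular values of $M$. Those of $H_0-\frac12|H_0|$ are the numbers $\frac12|a_i-z|$. Hence $s_j(M)\ge\frac12s_j(A-z)$. Finally, $B-z-M$ has rank $q(z)$. \qed

\noindent{\bf Proof of Theorem~\ref{t:gap}.} After a unitary similarity and a scaling, $A$ is diagonal and $\gamma=10$. Put $E=B-A$. We bound the two terms in
\[
\codim(B)=\big(\omega(B)-n\big)+\big(n-|\Lambda(B)|\big).
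\]

The discs $D(a_i,5)$ are disjoint. Comparing areas gives
\[
s_{t+1}(A-z)\ge5\big(\sqrt{t+1}-1\big)\ge2\sqrt t\qquad(t=0,1,\dots,n-1).
\]
By Lemma~\ref{l:cwikel}(b), $s_{t+1}(B-z)\ge\sqrt{(t-q(z))_+}\ge\sqrt t-\sqrt{q(z)}$. Thus $\delta_B^2\le q$ off $\Lambda(A)$. Lemmas~\ref{l:weyr} and~\ref{l:cwikel}(a) now give $\omega(B)-n\le C\|E\|_F^2$.

Call an index $i$ \emph{good} if $\|W(z)EW(z)\|_2<1$ at every point of the circle $|z-a_i|=1$. In that case $A+\tau E-z$ is invertible on the circle for $0\le\tau\le1$, so $B$ has exactly one eigenvalue in $D(a_i,1)$. Hence $n-|\Lambda(B)|$ is at most the number of indices that are not good.

Suppose $i$ is not good. Choose $z_0$ on its circle with $\|W(z_0)EW(z_0)\|_2\ge1$. For $0<|z-a_i|<1$ and every $l$ we have $|a_l-z|\le\frac{11}9|a_l-z_0|$. Therefore $\|W(z)EW(z)\|_2\ge\frac9{11}$, and $q(z)\ge1$. Each such index thus contributes at least $\pi$ to $\int q$. By Lemma~\ref{l:cwikel}(a), $n-|\Lambda(B)|\le64\|E\|_F^2$. \qed

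\rmk Let $A=XDX^{-1}$, where $D$ is diagonal with entries at least $\gamma$ apart. Applying Theorem~\ref{t:gap} to $D$ and $X^{-1}BX$ gives the same inequality with the additional factor $\|X\|_2^2\|X^{-1}\|_2^2$. \qed

\section{The overall result and examples}\label{s:all}

\subsection{The overall result}

For $n\ge2$, let $A_n$ be a diagonal matrix whose diagonal entries are $n$ distinct Gaussian integers $a+ib$ with $0\le a,b<\lceil\sqrt n\,\rceil$. Its eigenvalues are at least $1$ apart, and
\begin{equation}\label{An}
\|A_n\|_2\le\sqrt{2n},\qquad\|A_n\|_F\le\sqrt2\,n .
\end{equation}

\begin{theorem}\label{t:all}
There are absolute constants $c,C>0$ such that the following holds for $n\ge2$, $1\le d\le n^2-1$ and $1\le k\le n/2$. Put $D=\max\{d,n\}$. Every $A\in\C^{n\times n}$ satisfies the inequalities on the left, and $A_n$ satisfies those on the right:
\begin{align*}
\dist_F(A,\Sigma_d)&\le16\,\frac{\sqrt d}{n}\,\|A\|_F,&
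\dist_F(A_n,\Sigma_d)&\ge c\,\frac{\sqrt d}{n}\,\|A_n\|_F,\\
\dist_2(A,\Sigma_d)&\le108\,\frac{\sqrt D}{n}\,\|A\|_2,&
\dist_2(A_n,\Sigma_d)&\ge c\,\frac{\sqrt D}{n}\,\|A_n\|_2,\\
\dist_F(A,\cM_k)&\le46\sqrt{\frac nk}\,\|A\|_2,&
\dist_F(A_n,\cM_k)&\ge c\sqrt{\frac nk}\,\|A_n\|_2,\\
\dist_2(A,\cM_k)&\le C\sqrt{\frac{\log2k}{k}}\,\|A\|_2,&
\dist_2(A_n,\cM_k)&\ge\frac c{\sqrt k}\,\|A_n\|_2 .
\end{align*}
\end{theorem}

\prf For the first upper bound, apply Theorem~\ref{t:one} with $m=\lfloor\sqrt d\rfloor+1$. This $m$ is at most $\min\{n,2\sqrt d\}$. An eigenvalue of geometric multiplicity at least $m$ gives codimension at least $m^2-1\ge d$.

For the second, let $m=\lceil8D/(3n)\rceil$, so that $3\le m\le11D/(3n)$. If $m\le n/1024$, apply Theorem~\ref{t:spec}. Otherwise $108\sqrt D/n\ge56\sqrt{m/n}>1$, and the zero matrix is close enough.

The third upper bound is Theorem~\ref{t:frob}(b). For the fourth, apply Theorem~\ref{t:minp} with the largest $p\ge2$ such that $16p^2(12+\lceil2\log_2p\rceil)\le k$. This $p$ is at least $c\sqrt{k/\log2k}$. If there is no such $p$, then $k<896$, and the zero matrix suffices.

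We turn to the lower bounds. Theorem~\ref{t:gap} gives $\dist_F(A_n,\Sigma_d)\ge c\sqrt d$, and hence $\dist_2(A_n,\Sigma_d)\ge c\sqrt{d/n}$. By the Bauer--Fike theorem and the continuity of eigenvalues, a perturbation of spectral norm less than $\frac12$ leaves the eigenvalues of $A_n$ distinct. So also $\dist_2(A_n,\Sigma_d)\ge\frac12$. With (\ref{An}), this proves the first two lower bounds.

A matrix $B\in\cM_k$ has at most $k$ nonzero Weyr numbers, and their sum is $n$. Hence $\codim(B)\ge n^2/k-k\ge3n^2/(4k)$. Theorem~\ref{t:gap} gives $\|A_n-B\|_F\ge cn/\sqrt k$, and so $\|A_n-B\|_2\ge c\sqrt{n/k}$. The last two lower bounds follow from (\ref{An}). \qed

\begin{cor}\label{c:jcf}
{\rm(a)} If $8/n<\eps\le1$, then $d_\eps(A)\ge(\eps n/8-1)^2-1$ for every nonzero $A\in\C^{n\times n}$.

\noindent{\rm(b)} For every $\eps>0$, \ $d_\eps(A_n)\le C\eps^2n^2$.

\noindent{\rm(c)} Every nonscalar matrix $\hat A$ with $\codim(\hat A)=d$ is within Frobenius distance $16\sqrt{d+1}\,\|\hat A\|_F/n$ of a bundle of higher codimension.
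\end{cor}

\prf For (a), apply Theorem~\ref{t:one} with $m=\lceil\eps n/8\rceil-1$. Part (b) follows from Theorem~\ref{t:gap} and (\ref{An}). In (c) we have $d+1\le n^2-1$, so Theorem~\ref{t:all} applies. \qed

Part (c) answers the first question of the introduction. Even with exact data, the principle of maximum codimension cannot return a nonscalar structure of codimension $d$ once the relative tolerance exceeds $16\sqrt{d+1}/n$. Parts (a) and (b) answer the second. For $C/n\le\eps\le1$, a codimension of order $\eps^2n^2$ is present whatever the data, and a codimension of larger order is not.

\subsection{Examples}

\begin{example}\em
Let $n=10^4$ and $\eps=10^{-2}$. By Theorem~\ref{t:one}, every nonzero matrix is within this relative tolerance of one that has an eigenvalue with $12$ independent eigenvectors. Its numerical Jordan Canonical Form therefore has codimension at least $143$. Consider an exact matrix with two multiple eigenvalues, of Segre characteristics $\{5,4,3,1\}$ and $\{4,2,2\}$, and with all other eigenvalues simple. This structure is used for $100\times100$ test matrices in \cite{zl}. Its codimension is $38+19=57$. At the order and tolerance above, it is not the structure of the numerical Jordan Canonical Form of any matrix.
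\end{example}

\begin{example}\em
The eigenvalue in Theorem~\ref{t:one} need not be near the spectrum. Let $J$ be the nilpotent Jordan block of order $n$. It differs from a unitary matrix by rank one, so $s_2(J-z)\ge1-|z|$. For $2\le m\le n/64$, the theorem supplies a point $z$ with $s_m(J-z)\le8\sqrt{m/n}$. Every such point has $|z|\ge1-8\sqrt{m/n}$, although the only eigenvalue of $J$ is $0$. When $m$ is small compared with $n$, no grouping of the eigenvalues of $J$ locates this point.
\end{example}

\end{document}
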